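# The charging plateau of Ising network quantum batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much energy can be stored in a fixed time $T$ in an Ising network of $N$ spins, driven by a global resonant field of fixed axis and amplitude at most $\Omega_0$. A single bang pulse misses full charge by an energy of order $\Omega_0^{-2}$. For every network we prove that no control reduces this deficit, to leading order as $\Omega_0\to\infty$, when $T$ is below a constant divided by the largest total coupling of a spin. For $d$-regular networks with equal couplings $J$, and $d$ above an absolute constant that we do not compute, we find the optimal leading-order deficit uniformly in $N$. The single pulse is optimal exactly up to $T=\pi/[4(d-1)J]$. A weak prepulse then lowers the deficit along an explicit curve, and beyond a second threshold, given by a zero of a Legendre function, the deficit per spin drops to $O(\Omega_0^{-3})$. The protocols themselves work for every $d\ge2$.

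## I. Introduction

Quantum batteries store energy in controlled quantum systems [1,2], and interacting spins are among their standard models [3,4]. Optimal charging has been analyzed for small systems [5], and charging times have been bounded for a collective spin under an uncertain drive [6]. Extended spin networks are harder, because their dynamics generally cannot be solved.

Evangelakos, Paspalakis and Stefanatos [7] maximized the stored energy of two spins with Ising coupling $J$ under a bounded resonant field. Their charging curves have a plateau, on which extra time does not improve on one bang pulse. They gave evidence that a bang-singular-bang sequence is optimal afterwards, and reaches full charge in a time that tends to $\pi/J$ for strong fields. They proposed larger systems as the next problem. Their later work [8] shows that modulating the phase of the field removes the limit $\pi/J$ for the pair.

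The error caused by interactions during a finite pulse is familiar from average Hamiltonian theory [9,10], and a related positivity argument gives a no-go theorem for short $\pi$ pulses [11]. In control theory, such positive quadratic terms obstruct local controllability and can impose a minimal time [12,13]. These are the closest precedents for our mechanism. They expand in the duration or around a reference trajectory, so they do not identify the best of all controls at durations comparable to the interaction time.

In this work we keep the field and the objective of Ref. [7] and allow any number of spins. We show that the strong-field plateau occurs in every Ising network. For regular networks of sufficiently large degree we find where it ends and what the optimal curve is beyond it. The main tool is a two-spin correlation that is odd under time reversal. Evolving forward from the empty battery makes it positive, and evolving backward from the full battery makes it negative, so the two evolutions cannot meet too early. To control it we use a version of the standard expansion of correlations in the inverse degree [14,15].

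Section II states the problem and the results. Section III expresses the deficit through spin-flip amplitudes, Sec. IV constructs the protocols, and Sec. V proves their optimality. Section VI gives examples and Sec. VII concludes. The many-body estimates are proved in the appendices.

## II. Charging an Ising network as an optimal control problem

The battery Hamiltonian is ($\hbar=1$)
$$H_0=\frac{\Omega_z}{4}\sum_i\sigma_{iz}+\frac12\sum_{i<j}J_{ij}\sigma_{iz}\sigma_{jz},$$
with real couplings $J_{ij}=J_{ji}$, not all zero, and $J_{ii}=0$. We write
$$J=\max|J_{ij}|,\quad \Lambda=\max_i\sum_j|J_{ij}|,\quad \omega_i=\sum_jJ_{ij},\quad \omega_{ij}=\omega_i+\omega_j-2J_{ij}.$$
We assume $\Lambda<\Omega_z/2$, which for two spins is the condition of Ref. [7]. In the frame rotating with the resonant field,
$$H(t)=\frac12\sum_{i<j}J_{ij}\sigma_{iz}\sigma_{jz}+\frac{\Omega(t)}4\sum_i\sigma_{ix},\qquad|\Omega(t)|\le\Omega_0,\tag{1}$$
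where $\Omega$ is real and measurable. All spins start down, and the fully charged state has all spins up.

Let $p_i$ project spin $i$ on its down state, and let $D=\sum_i\langle p_i\rangle$ at time $T$. The energy missing from full charge is the *deficit*
$$W=\frac{\Omega_z}2D+\sum_{i<j}J_{ij}\langle(p_i-p_j)^2\rangle\ \ge\ \Big(\frac{\Omega_z}2-\Lambda\Big)D.\tag{2}$$
Its infimum over controls is $W_{\min}$. We shall see that a bang pulse of duration $2\pi/\Omega_0$ has, to leading order, the deficit
$$W_B=\frac{\pi^2}{4\Omega_0^2}\sum_{i<j}J_{ij}^2(\Omega_z+\omega_{ij}).$$

**Theorem 1.** There is an absolute constant $c_0>0$ such that the following hold for every network and $0<T\le c_0/\Lambda$.

(a) If $\Omega_0\ge J$, every control leaves $D\ge c_0N_1J^2/\Omega_0^2$. Here $N_1$ is the largest number of disjoint bonds with $|J_{ij}|\ge J/2$.

(b) For a fixed network and fixed $T$, $W_{\min}/W_B\to1$ as $\Omega_0\to\infty$.

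We call a network *$d$-regular* if every spin is coupled to exactly $d\ge2$ others, always with the same $J>0$. For such a network put
$$\omega=dJ,\qquad\nu=(d-1)J,\qquad\ell=\frac{d}{2(d-1)}.$$
Let $x_d$ be the first positive zero of the even Legendre function defined by
$$[(1-x^2)y']'+\ell(\ell+1)y=0,\qquad y(0)=1,\quad y'(0)=0.\tag{3}$$
This zero lies below $1$. Otherwise $(1-x^2)y'$ would stay below a negative constant near $x=1$, forcing $y\to-\infty$. Sturm comparison gives $x_d\ge x_2>1/\sqrt2$. The two threshold times are
$$T_p=\frac{\pi}{4\nu}\ <\ T_*=\frac{\arcsin x_d}{\nu}.$$
For $T\le T_*$ let $U=2\nu T$, and let $\beta(T)$ be the least $\beta\in[U,\pi]$ such that
$$\int_{\beta-U}^{\beta}\sin u\,[y'^2-\ell(\ell+1)y^2]\,du\ge0\quad\text{for all real }y\in C_c^\infty(\beta-U,\beta).\tag{4}$$
Set
$$f(T)=\sin^2\max\{\beta(T),\pi/2\}.$$
Section IV shows that $\beta(T)$ exists and evaluates it. In particular, $f=1$ for $T\le T_p$, and $1-x_d^2\le f<1$ for $T_p<T\le T_*$.

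**Theorem 2.** Fix $d\ge2$, $J$, $\Omega_z$ and $T>0$. As $\Omega_0\to\infty$, uniformly over all $d$-regular networks,
$$W_{\min}\le[f(T)+o(1)]W_B\quad(T\le T_*),\qquad W_{\min}=O(N\Omega_0^{-3})\quad(T>T_*).$$

**Theorem 3.** There is an absolute constant $d_0$ with the following property. Fix $d\ge d_0$, $J$, $\Omega_z$ and $0<T<T_*$. Then, uniformly over all $d$-regular networks,
$$\lim_{\Omega_0\to\infty}W_{\min}/W_B=f(T).$$
Moreover, no bounded control charges such a network fully in time $T$.

Below, $\rho=\Omega_0^{-1/2}$. In Secs. III–V, constants not called absolute may depend on $T$, $\Omega_z$ and the network. For regular networks they depend on the network only through $d$ and $J$.

## III. Spin-flip amplitudes and the energy deficit

We use the Pauli operators $\boldsymbol\sigma=(X,Y,Z)=(\sigma_x,-\sigma_y,-\sigma_z)$, so that the initial state $|\emptyset\rangle$ has all $Z_i=1$. Let $\theta(t)=\frac12\int_0^t\Omega$. Removing the rotation $e^{-i\theta\sum X_i/2}$ gives the toggling-frame Hamiltonian
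$$\frac12\sum_{i<j}J_{ij}\,\boldsymbol\sigma_i\cdot M\boldsymbol\sigma_j,\qquad M=nn^T,\quad n=(0,\sin\theta,\cos\theta).\tag{5}$$
Define
$$a=\sin\theta\cos\theta,\qquad b=\sin^2\theta=a^2+b^2,\qquad s(t)=\int_0^tb.$$
Then $M$ is the value at $z=1$ of
$$M_z=(1-z^2b)e_ze_z^T+za(e_ye_z^T+e_ze_y^T)+z^2b\,e_ye_y^T.\tag{6}$$

We expand in $z$, in the basis $|S\rangle=\prod_{i\in S}Y_i|\emptyset\rangle$. Conjugation by $\prod_iZ_i$ reverses the sign of $z$, so the amplitude of $|S\rangle$ has the parity of $|S|$. Relative to the amplitude of $|\emptyset\rangle$, write the leading amplitudes of $|i\rangle$ and $|ij\rangle$ as $z\xi_i/2$ and $z^2(c_{ij}+\xi_i\xi_j/4)$. The Schrödinger equation gives
$$\dot\xi_i=i\omega_i(\xi_i-a),\qquad i\dot c_{ij}=-\omega_{ij}c_{ij}+\tfrac12J_{ij}[(a-\xi_i)(a-\xi_j)+b^2],$$
with zero initial values. Hence $c_{ij}=-\frac i2J_{ij}I_{ij}$, where
$$I_{ij}(t)=\int_0^te^{i\omega_{ij}(t-t')}[(a-\xi_i)(a-\xi_j)+b^2]\,dt'.\tag{7}$$

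On a regular network these quantities are the same for all sites and all bonds. Define a real function $y$ by $\dot y+\omega^2\int_0^ty=a$ and $y(0)=0$. Then $\xi=\omega^2\int_0^ty-i\omega y$, and integration by parts gives
$$I(t)=\int_0^te^{2i\nu(t-t')}(\dot y^2-\gamma^2y^2+b^2)\,dt'+i\omega y(t)^2,\tag{8}$$
where $\gamma^2=\omega^2+2\omega\nu=4\nu^2\ell(\ell+1)$.

Call a family of controls *near-ideal* if $s(T)=O(\rho^2)$ and $\theta(T)=\pi+\delta \pmod{2\pi}$ with $\delta=O(\rho)$. For such controls put $\alpha_i=[\xi_i(T)-\delta]/2$.

**Lemma 1.** For near-ideal controls, $|\alpha_i|\le2\langle p_i\rangle^{1/2}+O(\rho^3)$. If all $\alpha_i=O(\rho^2)$, then
$$W=\sum_i\Big(\frac{\Omega_z}2+\omega_i\Big)|\alpha_i|^2+\frac14\sum_{i<j}J_{ij}^2(\Omega_z+\omega_{ij})|I_{ij}(T)|^2+O(N\rho^5).\tag{9}$$
If $\alpha_i$ and $I_{ij}(T)$ are $O(\rho^3)$ on all sites and bonds, then $W=O(N\rho^6)$.

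*Proof.* Remove an exact $\pi$ rotation, so that the target becomes $|\emptyset\rangle$. Treat the remaining rotation by $\delta$ as a last stage of the evolution. At the orders considered, it changes $\xi_i/2$ into $\alpha_i$ and leaves $c_{ij}$ unchanged.

Let $\Pi$ be one of the projectors $p_i$ or $(p_i-p_j)^2$. In the interaction picture of the $ZZ$ coupling, the Hamiltonian is a sum of terms of bounded range, each with time-integrated norm $O(\rho)$. Expand the evolved $\Pi$ in nested commutators up to fifth order. By unitarity the remainder is $O(\rho^6)$, independently of $N$. So deleting all terms outside a fixed neighborhood of $\Pi$ changes $\langle\Pi\rangle$ by $O(\rho^6)$.

Ordinary perturbation theory applies to the truncated system. Since $\Pi$ annihilates every $|S\rangle$ with $S$ disjoint from its support,
$$\langle\Pi\rangle^{1/2}=\Big\|\Pi\Big(\sum_i\alpha_i|i\rangle+\sum_{i<j}c_{ij}|ij\rangle\Big)\Big\|+O\Big(\rho\max_{i\in\operatorname{supp}\Pi}|\alpha_i|+\rho^3\Big).$$
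All three claims follow from this estimate, Eq. (2) and $c_{ij}=O(\rho^2)$. ∎

## IV. Prepulse–bang charging protocol

On a regular network, Eq. (8) shows that a weak pulse which leaves no single flips creates a pair amplitude proportional to
$$Q[y]=\int_0^Te^{2i\nu(T-t)}(\dot y^2-\gamma^2y^2)\,dt.$$
Let $\mathcal C$ be the set of values of $Q$ on real $y\in C_c^\infty(0,T)$. Dines' theorem [16] states that the image of a real vector space under a pair of real quadratic forms is convex. Thus $\mathcal C$ is a convex cone in $\mathbb C$.

The substitution $u=\beta-2\nu t$ shows that $\mathcal C$ lies in the half-plane $\operatorname{Im}(e^{i(\beta-U)}Q)\ge0$ exactly when (4) holds. Rapidly oscillating test functions show that this requires $\beta\in[U,\pi]$ modulo $2\pi$.

The admissible values of $\beta$ form a closed set, symmetric under $\beta\mapsto\pi+U-\beta$. Adding two reflected inequalities shows that this set, if nonempty, contains $(\pi+U)/2$. By Jacobi's criterion and Eq. (3), that central value is admissible exactly when $T\le T_*$. Therefore
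$$\overline{\mathcal C}=\{re^{i\varphi}:r\ge0,\ U-\beta(T)\le\varphi\le\beta(T)\}\quad(T\le T_*),\qquad\mathcal C=\mathbb C\quad(T>T_*).$$
In the first case the sector contains $e^{iu}$ for all $u\in[0,U]$. The angle between $-e^{iu}$ and the sector is at least $\pi-\beta(T)$, with equality at $u=0$. Hence
$$\min_{0\le u\le U}\operatorname{dist}(-e^{iu},\mathcal C)^2=\operatorname{dist}(-1,\mathcal C)^2=f(T).\tag{10}$$

We next evaluate $\beta(T)$, writing $P_\ell,Q_\ell$ for the Legendre functions. If $P_\ell(\cos u)>0$ on $(0,U)$, Jacobi's criterion gives $\beta(T)=U$. This includes all $U\le\pi/2$, because $\ell\le1$. If instead $\beta(T)>U$, minimality forces the lowest Dirichlet eigenvalue of (4) to vanish. Then $\beta=\beta(T)$ solves the transcendental equation
$$P_\ell(\cos\beta)\,Q_\ell(\cos(\beta-U))=Q_\ell(\cos\beta)\,P_\ell(\cos(\beta-U)).\tag{11}$$
Together with $U\le\beta(T)\le(\pi+U)/2$, this gives the properties of $f$ stated in Sec. II.

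*Proof of Theorem 2.* Fix $y_0\in C_c^\infty(0,T)$ and put $y_1=(\pi/\Omega_0)^{1/2}y_0$. For large $\Omega_0$ use the control
$$\Omega(t)=\begin{cases}2(\ddot y_1+\omega^2y_1),&t<T-2\pi/\Omega_0,\\ \Omega_0,&t\ge T-2\pi/\Omega_0.\end{cases}\tag{12}$$
It is near-ideal, with $\delta=\omega^2\int_0^T y_1$.

Before the bang, $a=\theta+O(\rho^3)$, so $y=y_1+O(\rho^3)$ together with its derivative. The bang therefore starts with $\xi=\delta+O(\rho^3)$. Over the bang, $\int a=0$, $\int b=\pi/\Omega_0$ and $\xi=O(\rho)$. It follows that
$$\alpha=O(\rho^3),\qquad I(T)=\frac\pi{\Omega_0}(1+Q[y_0])+O(\rho^3).$$
For $T\le T_*$, use (9) and (10). For $T>T_*$, choose $y_0$ with $Q[y_0]=-1$ and use the last part of Lemma 1. ∎

With $y_0=0$ the calculation applies to any network, and shows that a single bang has $W/W_B\to1$. We now show that other near-ideal controls cannot improve on these protocols.

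**Lemma 2.** Consider near-ideal controls with $W\le2W_B$. For any network with $\Lambda T\le1/4$, we have $W\ge[1-O(\rho)]W_B$. For any regular network with $T\le T_*$, we have $W\ge[f(T)-O(\rho)]W_B$.

*Proof.* Equation (2) and Lemma 1 give $\alpha_i=O(\rho^2)$. In the regular case this is uniform in $N$, because $\alpha_i$ does not depend on $i$.

Choose $t_0$ with $\cos\theta(t_0)=0$, and let $E$ be the part of $[0,T]$ within $\pi/\Omega_0$ of $t_0$. Since $|\dot\theta|\le\Omega_0/2$, we have $b\ge\cos^2[\Omega_0(t-t_0)/2]$ on $E$. The endpoints of $[0,T]$ cut off a length of at most $2|\delta|/\Omega_0$. Thus
$$B:=\int_Eb\ \ge\ \pi/\Omega_0-O(\rho^3).$$

Let $\hat a$ equal $a$ outside $E$ and zero on $E$, and let $\hat\xi_i$ be the corresponding amplitudes. Then $\xi_i=O(\rho)$ and $\hat\xi_i-\xi_i=O(\rho^2)$, so
$$I_{ij}(T)=Be^{i\omega_{ij}(T-t_0)}+\int_0^Te^{i\omega_{ij}(T-t)}\big[(\hat a-\hat\xi_i)(\hat a-\hat\xi_j)+b^2\mathbf 1_{E^c}\big]dt+O(\rho^3).$$
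For a general network, $\|\hat\xi_i\|_2\le\Lambda T\|\hat a\|_2$ and $|\omega_{ij}|\le2\Lambda$. Taking the component along the first term gives
$$|I_{ij}(T)|\ge B+[\cos(2\Lambda T)-2\Lambda T-(\Lambda T)^2]\,\|\hat a\|_2^2-O(\rho^3)\ge B-O(\rho^3).$$

For a regular network, integrate by parts as in (8), with $\hat y$ associated to $\hat a$. We have $\omega\hat y(T)=-2\operatorname{Im}\alpha+O(\rho^2)=O(\rho^2)$. Subtracting $t\hat y(T)/T$ makes $\hat y$ vanish at both ends and changes $Q[\hat y]$ by $O(\rho^3)$. The integral above is therefore within $O(\rho^3)$ of $\overline{\mathcal C}$. By (10), $|I(T)|\ge B\sqrt{f(T)}-O(\rho^3)$.

Equation (9) completes the proof in both cases. ∎

## V. Optimality among all controls

It remains to exclude controls that tilt the spins strongly for a long time. We use the correlation
$$\Phi_{ij}=\langle X_iY_j\rangle\langle Z_j\rangle-\langle X_iZ_j\rangle\langle Y_j\rangle.\tag{13}$$
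It vanishes on product states and is invariant under global rotations about $x$. It changes sign under complex conjugation in the $Z$ basis. The next two lemmas are proved in the appendices.

**Lemma 3.** Let $|\emptyset\rangle$ evolve under (5) for a time $t$, with any measurable real $\theta$, and write $s=s(t)$. There are absolute constants $C$ and $d_0$ such that the following hold.

(i) If $\Lambda t\le9/50$, then $|\Phi_{ij}-J_{ij}s|\le CJ\Lambda t\,s$.

(ii) If $\Lambda t\le4/5$, then $|\langle\boldsymbol\sigma_i\rangle-e_z|\le C\sqrt{\Lambda s}$.

(iii) For a regular network with $d\ge d_0$, we have $\Lambda T_*/2\le4/5$. If $t<T_*/2$, then
$$F:=\frac1N\sum_i\sum_{j:\,J_{ij}\ne0}\Phi_{ij}\ \ge\ c\,s,$$
where $c>0$ depends only on $d$, $J$ and $t$.

**Lemma 4.** Evolve the fully charged state, and any state with $\sum_i\langle p_i\rangle=D$, under the same control for a time $t\le4/(5\Lambda)$. There are $g_i\ge0$ with $\sum_ig_i^2\le CD$, where $C$ is absolute, such that for all unit vectors $v,v'$:

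- the two expectations of $v\cdot\boldsymbol\sigma_i$ differ by at most $g_i$;
- those of $(v\cdot\boldsymbol\sigma_i)(v'\cdot\boldsymbol\sigma_j)$, $i\ne j$, differ by at most $g_i+g_j$.

*Proof of Theorems 1 and 3.* Let $\psi$ be the actual state at time $T/2$. Let $\tilde\psi$ be the fully charged state propagated backward from $T$ to $T/2$.

The Hamiltonian (1) is real. So the complex conjugate of $\tilde\psi$ is obtained by evolving the fully charged state forward under $\Omega(T-t)$. That state is a $\pi$ rotation of $|\emptyset\rangle$ about $x$, and the rotation commutes with (1). Hence $\Phi_{ij}(\tilde\psi)=-\Phi^{\rm rev}_{ij}$, where $\Phi^{\rm rev}_{ij}$ is produced from $|\emptyset\rangle$ by the reversed control in time $T/2$. Lemma 4, applied to the conjugated states, gives
$$|\Phi_{ij}(\psi)+\Phi_{ij}^{\rm rev}|\le C(g_i+g_j),\qquad\sum_ig_i^2\le CD,\tag{14}$$
with $C$ absolute.

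Let $s_1$ and $s_2$ be the values of $s(T/2)$ for the original and reversed controls. In the setting of Theorem 1, with $c_0$ small, Lemma 3(i) bounds the left side of (14) below by $J(s_1+s_2)/4$ on each bond with $|J_{ij}|\ge J/2$. Squaring and summing over disjoint bonds gives
$$D\ge cN_1J^2(s_1+s_2)^2,\tag{15}$$
with $c$ absolute. In the setting of Theorem 3, summing (14) over all bonds and using Lemma 3(iii) gives
$$D\ge cN(s_1+s_2)^2.\tag{16}$$
If $D=0$, then (16) and the continuity of $\theta$ force $\theta\equiv0$, which leaves the battery empty. This proves the last claim of Theorem 3.

For Theorem 1(a), suppose that the rotation angle of either half reaches $\pi/8$ in modulus. Then $s_1+s_2\ge c/\Omega_0$, and (15) applies. Otherwise $|\theta(T)|\le\pi/4$. In the toggling frame each Bloch vector moves at speed at most $\Lambda$. For $\Lambda T\le1/2$, every spin therefore ends more likely down than up, so $D\ge N/2\ge N_1$.

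Finally consider controls with $W\le2W_B$, since all others already obey the required lower bounds. Equations (2), (15) and (16) give $s_1+s_2=O(\rho^2)$, and some site has $g_i=O(\rho^2)$. By Lemma 3(ii), its toggling-frame Bloch vector is $e_z+O(\rho)$ in $\psi$ and $-n(T)+O(\rho)$ in $\tilde\psi$. Thus $\theta(T)=\pi+O(\rho)$ modulo $2\pi$. With the bound on $s_1+s_2$, this gives $s(T)=O(\rho^2)$.

These controls are therefore near-ideal. Lemma 2 gives the lower bounds, and the protocols of Sec. IV match them. ∎

## VI. Examples

The decimal values in this section are approximate and are not used in the proofs.

For the pair of Ref. [7], $\nu=0$ and $Q[y]=\int_0^T(\dot y^2-J^2y^2)\,dt$. By Wirtinger's inequality this takes negative values exactly when $T>\pi/J$. Both thresholds thus merge into the time found there. With more neighbors, a flipped pair precesses at frequency $2\nu$, and this separates $T_p$ from $T_*$.

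For the nearest-neighbor ring, $\ell=1$ and the solution of (3) is $1-x\operatorname{artanh}x$. This gives $T_p=\pi/(4J)$ and $T_*\approx0.986/J$. Theorem 2 applies, but we do not claim optimality of its curve for this degree.

Theorem 3 covers the all-to-all battery with $N>d_0$, whose plateau ends at $\pi/[4(N-2)J]$. It also covers periodic lattices of any size and dimension in which each spin is coupled equally to all others within a sufficiently large fixed range. As $d\to\infty$ we have $\ell\to1/2$, and the optimal curve approaches the following form.

| Duration | Strong-field limit of $W_{\min}/W_B$ |
|---|---|
| $0<\nu T\le\pi/4$ | $1$ |
| $\pi/4<\nu T\lesssim1.14$ | $\sin^2(2\nu T)$ |
| $1.14\lesssim\nu T<\nu T_*\approx1.35$ | $\sin^2\beta(T)$ from (11), falling to about $0.05$ |
| $T>T_*$ | $0$ |

In the second range, it suffices to concentrate $y_0$ near $t=0$ with $\int\dot y_0^2=-\cos2\nu T$. This short, weak burst creates flipped pairs. They precess during the Off interval and then partly cancel the pairs created by the bang.

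## VII. Conclusion

For a strong resonant field of fixed axis, every Ising battery has an interval of durations on which pulse shaping cannot improve the leading-order deficit of a single bang. For regular networks of large degree, we determined the optimal coefficient of $\Omega_0^{-2}$ at every duration other than $T_*$, uniformly in the number of spins.

The constant $d_0$ comes from a compactness argument and is not explicit. For smaller degrees and $c_0/\Lambda<T<T_*$, we have proved optimality only among near-ideal controls. Extending the estimates of Sec. V to these degrees, and finding the true order of the deficit beyond $T_*$, remain open.

## Appendix A: The hierarchy of spin correlations

For a set $S$ of sites, let $m_S(v)=\langle\prod_{i\in S}v_i\cdot\boldsymbol\sigma_i\rangle$. Its norm is its largest modulus on real unit vectors $v_i$. Equation (5) gives
$$\dot m_S=\sum_{i\in S}\Big[\sum_{j\notin S}J_{ij}A_{ij}m_{S\cup j}+\sum_{j\in S\setminus i}J_{ij}B_{ij}m_{S\setminus j}\Big].\tag{A1}$$
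Both operators replace $v_i$ by $v_i\times n$. In addition, $A_{ij}$ sets $v_j=n$, while $B_{ij}$ multiplies by $v_j\cdot n$.

We read every expression quadratic in $n$ as a linear function of $M$. Then (A1) makes sense for any complex symmetric $M$. Let $|M|$ be the infimum of $\sum|c_k|$ over decompositions $M=\sum c_kn_kn_k^T$ with real unit vectors $n_k$. Both operators have norm at most $|M|$. Assume throughout that
$$\zeta(t):=\Lambda\int_0^t|M|\le9/10,\qquad\text{and put}\quad r=(1-\zeta)^{-1},\quad\varepsilon=J/\Lambda.$$
Constants in the appendices are absolute unless stated otherwise.

*Proof of Lemma 4.* Initially, the two reduced states on $S$ differ in trace norm by at most $2(\sum_{i\in S}\langle p_i\rangle)^{1/2}$. This is at most $\sum_{i\in S}h_i(0)$, where $h_i(0)=2\langle p_i\rangle^{1/2}$.

Let $\dot h_i=r|M|\sum_j|J_{ij}|h_j$. Since $\dot r=\Lambda|M|r^2$, the functions $r^{|S|}\sum_{i\in S}h_i$ form a supersolution of the norm inequalities obtained from (A1). They therefore bound the differences of the moments. Also $\|h(t)\|_2\le r\|h(0)\|_2=2r\sqrt D$. Take $g_i=r^2h_i$. ∎

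We now approximate the solution that starts from $|\emptyset\rangle$. Define the mean field and its linearization by
$$\dot{\bar m}_i=\sum_jJ_{ij}(n\cdot\bar m_j)\,n\times\bar m_i,\qquad\bar m_i(0)=e_z,$$
$$(\mathcal Kv)_i=\sum_jJ_{ij}[(n\cdot\bar m_j)\,n\times v_i+(n\cdot v_j)\,n\times\bar m_i].$$
Comparison gives $\|\bar m_i\|\le r$. Put $n_j^\perp=n-(n\cdot\bar m_j)\bar m_j$. Define vectors $u_i$, and a matrix $G$ with $3\times3$ blocks $G_{ij}$, by zero initial values and
$$\dot G=\mathcal KG+G\mathcal K^T+R,\qquad R_{ij}=J_{ij}[(n\times\bar m_i)(n_j^\perp)^T+n_i^\perp(n\times\bar m_j)^T],$$
$$\dot u_i=(\mathcal Ku)_i+\sum_jJ_{ij}\,n\times(G_{ij}n).$$
Gronwall's inequality gives $u_i,G_{ij}=O(\varepsilon)$. Consider
$$\hat m_S=\bar m^{\otimes S}+\sum_{i\in S}u_i\otimes\bar m^{\otimes S\setminus i}+\sum_{\{i,j\}\subset S}G_{ij}\otimes\bar m^{\otimes S\setminus\{i,j\}}.$$

Insert $\hat m$ in (A1). Extend the first sum to $j\in S$, treating $j$ as an extra tensor slot, and subtract the added terms. The extended sum reproduces all of $d\hat m_S/dt$ except the terms containing $R$. Those are supplied by the subtracted terms and the $B$ terms, acting on the product part of $\hat m$.

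Each remaining term has $i,j\in S$ and contains one factor $u$ or $G$. The residual is therefore at most $C\varepsilon^2\Lambda|M||S|^4r^{|S|}$. Put $\tilde r=(0.95-\zeta)^{-1}$, so that $|S|^4r^{|S|}\le C\tilde r^{|S|}$. Then $C'\varepsilon^2\zeta\tilde r^{|S|}$ is a supersolution for $\|m_S-\hat m_S\|$.

The disconnected terms cancel in (13), and we obtain
$$\Phi_{ij}=G_{ij}^{xy}\bar m_j^z-G_{ij}^{xz}\bar m_j^y+O(\varepsilon^2)=O(\varepsilon).\tag{A2}$$

## Appendix B: Positivity at infinite degree

For a regular network choose units with $\omega=\Lambda=1$. The coupling matrix $P=(J_{ij})$ has its spectrum in $[-1,1]$, and $\operatorname{tr}P^2=N/d$. All $\bar m_i$ equal one vector $\bar m$, and $\mathcal K=1\otimes K_0+P\otimes K_1$, where
$$K_0v=(n\cdot\bar m)\,n\times v,\qquad K_1=(n\times\bar m)n^T.$$
Diagonalizing $P$ gives $G=P\,\Gamma(P)$. Here $\Gamma=\Gamma(\mu)$ starts at zero and satisfies
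$$\dot\Gamma=K_0\Gamma+\Gamma K_0^T+K_1V+VK_1^T,\qquad V=1-\bar m\bar m^T+\mu\Gamma.\tag{B1}$$
By (A2),
$$F=\int F_\mu\,d\varpi(\mu)+O(1/d),\qquad F_\mu=\Gamma^{xy}\bar m^z-\Gamma^{xz}\bar m^y.\tag{B2}$$
The probability measure $\varpi$ gives weight $d\mu^2/N$ to each eigenvalue $\mu$ of $P$.

Let $t_\infty<\pi/4$ be such that $\sin2t_\infty$ is the first zero of (3) for $\ell=1/2$. For functions with $y(L)=0$, define
$$q_L[y]=\int_0^L\cos2\tau\,(y'^2-3y^2)\,d\tau.$$
Jacobi's criterion gives $q_{t_\infty}\ge0$, with equality only for multiples of that Legendre solution. We claim that for $\lambda=L/t_\infty\le1$,
$$q_L[y]\ge(1-\lambda)\int_0^Ly'^2.\tag{B3}$$
Replacing $y$ by $\int_\tau^L|y'|$, we may assume that $y^2$ decreases. Rescaling $q_{t_\infty}\ge0$ and integrating by parts gives
$$\lambda\int_0^L\cos\frac{2\tau}\lambda\,y'^2\ \ge\ \frac32\int_0^L\sin\frac{2\tau}\lambda\,(-y^2)'\ \ge\ \frac32\int_0^L\sin2\tau\,(-y^2)'=3\int_0^L\cos2\tau\,y^2.$$
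The function $\cos2\tau-\lambda\cos(2\tau/\lambda)$ is nondecreasing on $[0,L]$ and starts at $1-\lambda$. This proves (B3).

**Lemma 5.** For every measurable real $\theta$, every $|\mu|\le1$ and every $t\le t_\infty$, we have $F_\mu\ge c\,s(t)^2$, with $c>0$ absolute.

*Proof.* Write $\bar m=(\tanh\eta,\operatorname{sech}\eta\sin\chi,\operatorname{sech}\eta\cos\chi)$ and $\vartheta=\theta-\chi$. The mean-field equation becomes
$$\dot\eta=\sin\vartheta\cos\vartheta,\qquad\dot\chi=\tanh\eta\cos^2\vartheta,\qquad\eta(0)=\chi(0)=0.$$
Along the unit tangent vectors $e_\eta,e_\chi$, the components of $n$ are $-\tanh\eta\cos\vartheta$ and $\sin\vartheta$.

Take tangent axes that rotate with $K_0$ and equal $e_\eta,e_\chi$ at the final time $t$. They turn relative to $e_\eta,e_\chi$ at the rate $(n\cdot\bar m)^2+\dot\chi\tanh\eta=\cos^2\vartheta$. In these axes, at time $t'$,
$$n_1+in_2=ie^{i\tau}(\sin\vartheta+i\tanh\eta\cos\vartheta),\qquad\tau=\int_{t'}^t\cos^2\vartheta.$$
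The matrices $\Gamma$ and $V$ are supported on the tangent plane. Equation (B1) gives
$$F_\mu=\operatorname{sech}^2\eta(t)\,\Gamma_{12}(t),\qquad\dot\Gamma_{12}=n_2^2V_{22}-n_1^2V_{11}.$$

In the same axes, $\dot V=\mu(K_1V+VK_1^T)$ and $V(0)=1$. On the tangent plane, the symmetric part of $K_1$ has norm $(n_1^2+n_2^2)/2$. So the eigenvalues of $V$ lie between $e^{-\kappa}$ and $e^{\kappa}$, where $\kappa(t')=\int_0^{t'}(n_1^2+n_2^2)$. With $\kappa=\kappa(t)\le\pi/4$, we obtain
$$\Gamma_{12}(t)\ge\int_0^t(n_2^2-n_1^2)-(e^\kappa-1-\kappa)\ge\int_0^t(n_2^2-n_1^2)-\tfrac23\kappa^2.\tag{B4}$$

To bound the right side, we may assume by approximation that $|\cos\vartheta|$ is bounded below, and use $\tau$ as the variable. Put $\tilde s=\int_0^t\sin^2\vartheta$ and $L=t-\tilde s$. Then $\eta=0$ at $\tau=L$, and $\int_0^L\eta_\tau^2\,d\tau=\tilde s$. Integrating the cross term by parts and using (B3),
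$$\int_0^t(n_2^2-n_1^2)\,dt'=\int_0^L\cos2\tau\,(\eta_\tau^2-\tanh^2\eta-4\ln\cosh\eta)\,d\tau\ge q_L[\eta]\ge\frac4\pi\tilde s^2.$$
Wirtinger's inequality gives
$$\kappa\le\tilde s+\int_0^L\eta^2\,d\tau\le[1+(2L/\pi)^2]\tilde s\le\tfrac54\tilde s.$$
Thus (B4) yields $\Gamma_{12}(t)\ge(4/\pi-25/24)\tilde s^2\ge\tilde s^2/5$.

Finally, $|\eta|,|\chi|\le\sqrt{\tilde s}\le1$ and $|\sin\theta|\le|\sin\vartheta|+|\chi|$. Hence $s\le4\tilde s$, and the lemma follows. ∎

## Appendix C: Proof of Lemma 3

For complex $z$, Eq. (6) gives
$$\int_0^t|M_z|\le t+2|z|\sqrt{ts}+2|z|^2s.\tag{C1}$$
We may assume $s>0$, since otherwise the state is stationary.

*Part (i).* Use $M=\lambda M_z$ in (A1). Then $\Phi_{ij}$ is entire in $(\lambda,z)$, is even in $z$, and vanishes when $\lambda=0$ or $z=0$. Its term linear in $\lambda$ is $\lambda z^2J_{ij}s$, so the remainder is divisible by $\lambda^2z^2$.

By (A2) and (C1), the remainder is $O(\varepsilon)$ on the polydisc $|z|^2\le t/s$, $|\lambda|\le9/(50\Lambda t)$. The Schwarz lemma bounds it at $(1,1)$ by $C\varepsilon(\Lambda t)^2s/t=CJ\Lambda ts$.

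*Part (ii).* For $\Lambda t\le4/5$, Eq. (C1) gives $\zeta\le9/10$ on the disc
$$|z|\le1/(20\sqrt{\Lambda s}).\tag{C2}$$
There $m_i-e_z$ is bounded and analytic, and it vanishes at $z=0$. If the radius is at least one, apply the Schwarz lemma. Otherwise the claim is trivial.

*Part (iii).* Use the units of Appendix B and put $t_d=T_*/2$. The zero in (3) is simple, so $t_d\to t_\infty$ as $d\to\infty$. For large $d$ we therefore have $t_d\le4/5$. Also, for $t\le t_d$ the weight $w=\cos2\nu(t-t')$ is bounded below by a positive absolute constant.

Equation (B2) holds on the disc (C2), where $F$ and $F_\mu$ are bounded, analytic and even. For small $s$, Cauchy's estimates give
$$F=F^{(2)}+\int F^{(4)}_\mu\,d\varpi+O(s^2/d+s^3),\qquad F_\mu^{(4)}=O(s^2),\tag{C3}$$
where superscripts denote Taylor coefficients in $z$. By Sec. III, the $z^2$ coefficient of $\Phi_{ij}$ is $2\operatorname{Re}(ic_{ij})=J_{ij}\operatorname{Re}I_{ij}$. Hence
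$$F^{(2)}=q[y]+\int_0^twb^2,\qquad q[y]=\int_0^tw\,(\dot y^2-\gamma^2y^2).\tag{C4}$$
By Jacobi's criterion, $q$ is nonnegative for $t\le t_d$ and coercive in $H^1$ for $t<t_d$.

We need two facts about the mean-field coefficients. First, $F_\mu^{(2)}$ does not depend on $\mu$, because $K_1=O(z)$ and $\Gamma=O(z^2)$. By (B2), it is the $d\to\infty$ limit of (C4). Second, $F_\mu^{(4)}[a,b]$ is a finite sum of iterated integrals of $a$ and $b$ with bounded kernels, polynomial in $\mu$. It is thus continuous on $L^1\times L^1$, uniformly in $\mu$. It has degree four when $a$ and $b$ have degrees one and two.

We claim that there are absolute constants $c,d_0>0$ such that
$$F\ge cs^2\qquad\text{for all }d\ge d_0,\ t\le t_d.\tag{C5}$$
Suppose not. Then there is a sequence of networks, times and functions $\theta$ with $d\to\infty$, $s>0$ and $\limsup F/s^2\le0$.

Both $F_\mu$ and $s$ are uniformly Lipschitz in $t$. So Lemma 5 and (B2) give $F\ge cs^2-o(1)$, which forces $s\to0$. Equations (C3) and (C4) then give $q[y]=O(s^2)$ and $\int b^2=O(s^2)$. In particular $\int a^2=s-O(s^2)$.

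Align the final times, and extend $a$, $b$ and $y$ by zero to earlier times. This changes nothing, because the initial state is stationary. The functions $y/\sqrt s$ are bounded in $H^1$, so a subsequence converges weakly and uniformly to some $y_*$. In backward time, $y_*$ vanishes from $t_\infty$ onward.

Since $q[y/\sqrt s]\to0$ and $q_{t_\infty}[y_*]\ge0$, lower semicontinuity shows that $q_{t_\infty}[y_*]=0$ and that the convergence is strong. Consequently
$$a/\sqrt s\to a_*=\dot y_*+\int y_*\ \text{ in }L^2,\qquad b/s\to a_*^2\ \text{ in }L^1,\qquad\|a_*\|_2=1.$$
The function $a_*$ is bounded, because $y_*$ is a multiple of the Legendre solution. Fatou's lemma and (C3) give
$$\liminf\frac F{s^2}\ge\min_{|\mu|\le1}\mathcal G_\mu,\qquad\mathcal G_\mu=\int_0^{t_\infty}\cos2\tau\,a_*^4\,d\tau+F^{(4)}_\mu[a_*,a_*^2].$$

Now apply Lemma 5 on an interval of length $t_\infty$, with $\theta=ha_*$ and $h\to0$. Here $y=hy_*+O(h^3)$ in $H^1$. As $y_*$ is a null vector of the nonnegative form $q_{t_\infty}$, we have $q_{t_\infty}[y]=O(h^6)$. Thus $F_\mu=h^4\mathcal G_\mu+o(h^4)$, while $s=h^2+o(h^2)$. Lemma 5 gives $\mathcal G_\mu\ge c>0$ for every $\mu$. This contradiction proves (C5).

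Finally fix $d\ge d_0$ and $t<t_d$. Coercivity and $b=a^2+b^2$ give $F^{(2)}\ge c_1s$, with $c_1>0$ depending only on $d$ and $t$. For $s$ below a threshold depending only on $c_1$, Eq. (C3) gives $F\ge c_1s/2$. Above that threshold, (C5) bounds $F$ below by a positive multiple of $s$. ∎
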